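\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\hi}{\bar{\theta}}
\newcommand{\cF}{\mathcal{F}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Screening Past the Pooling Threshold:\\ The Reach of Multi-Round Evaluations under AI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Pooling} occurs in an AI-assisted contest when the cost $D$ of exhausting what AI can do exceeds the largest reward $S$, so that everyone stops before ability matters. We ask whether any evaluation escapes it. We use the technology of Qiu, Yu and Xu (2026) and give each of $N$ risk-neutral candidates a private value for the job, with a regular density. The employer commits to any mechanism in which a candidate submits work at most $T$ times and may stop at will. We first solve a design problem exactly. With uniform values, no cash, and a cost advantage of ability that grows with performance, we find the smallest weight that the distribution of the hire's ability can place on a random draw from the population. It is attained by a \emph{ladder}, which pays for each improvement with a chance of being hired at once. We then locate the threshold at which all mechanisms fail. For a fixed technology, a large pool yields a hire of nearly top ability if $D<ST$, and hiring is random otherwise. For power technologies, as AI capability and the pool grow together, the sharp threshold is $D\sim ST(1-N^{-1/T})$. With uniform values and no cash, uniformly distributed private access to AI replaces $N$ by $\sqrt N$. The positive results require that work be observed exactly or can be rescored.
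\end{abstract}

{\small\textbf{\textit{Keywords---}} screening, dynamic mechanism design, contests, performance manipulation, artificial intelligence}

\section{Introduction}

Generative AI has made a competent work sample cheap for strong and weak candidates alike, and exposed employers have responded by interviewing more intensively \citep{rz}. \citet{qyx}, henceforth QYX, give a theory of the underlying problem. Candidates combine \emph{creative} effort, whose return depends on ability, with \emph{mechanistic} effort, whose return depends on AI. The central result of QYX is a threshold in AI capability beyond which nobody creates and a one-round contest reveals nothing. They leave optimal design and dynamic contests open. This raises a basic question: how capable must AI be before \emph{no} way of running the evaluation can tell candidates apart?

The answer turns on one quantity. A candidate starts creating only after mechanistic effort has run into diminishing returns. Let $D$ be the net cost at which the ablest type reaches that point. Below it, all types have the same costs. If $D$ exceeds the largest reward $S$, it may seem that ability cannot matter in any mechanism.

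That reasoning overlooks sunk costs. Suppose that each time a candidate improves his work, he is hired on the spot with a probability that just repays what the improvement would have cost a weak candidate who values the job most. Otherwise he may try again. We call this a \emph{ladder}. A weak candidate cannot gain from it. A strong candidate can, because an unlucky run may carry him past the point where AI is exhausted, and from there on he is overpaid. The gain is small, but it decides who is willing to start.

We compare the ladder with all mechanisms that ask each candidate for at most $T$ submissions, allowing any messages, feedback, eliminations and lotteries. We add one ingredient to the QYX model: candidates privately know how much they value the job. Without it, equally placed candidates could be sorted by the way they break ties, and the comparison would be empty. There are two main results.

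The first is an exact solution (Proposition~\ref{p:exact}). Suppose that values are uniform, no cash is paid, and the proportional cost advantage of ability grows with performance. Then in every equilibrium of every mechanism, the distribution of the hire's ability is a mixture that puts weight at least
\[
(1-\bar\delta_T)^{N-1}
\]
on the population distribution, where $\bar\delta_T$ is given by a one-dimensional recursion. The ladder attains this bound for every $N$ and every finite $T$. With two ability levels, it therefore maximizes the expected ability of the hire.

The second is the threshold for all mechanisms (Proposition~\ref{p:reach} and Corollary~\ref{c:sharp}). It allows cash prizes and regular nonuniform values, and it drops the condition on the cost advantage. The relevant comparison is between $D$ and the \emph{reach}
\[
\rho=S\,T\,\bigl(1-N^{-1/T}\bigr).
\]
If $D$ exceeds $\rho$ by a constant factor, every mechanism hires almost at random in a large pool. If $D$ falls short of $\rho$ by a constant factor, a ladder hires nearly the ablest type. We prove the latter for any fixed technology, and for power technologies as AI capability grows. With one round the reach is about $S$, which is the QYX collapse. With unlimited rounds it is $S\log N$. So no fixed level of AI ends screening, but at a fixed stake the pool must grow exponentially in $D$.

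The impossibility results hold for any scoring noise. The positive results assume that performance is observed, and they survive noise if a submission can be rescored.

\subsection{Literature Review}

Our technology is that of QYX, which builds on \citet{spence}. \citet{fk} show how a second dimension of private information muddles a costly signal. \citet{yda} compare costly screening devices, and \citet{lq} study optimal allocation under costly misrepresentation. Closest in question is \citet{qy}, who show that all one-shot screening rules lose their value as manipulation ability disperses. Their dual-track rule exploits the upper endpoint of the nuisance distribution, as the ladder does. Our contribution is to let effort be sunk in stages and to find exactly what this adds.

The ladder combines two known ideas. Sunk costs can draw a player into spending more than the prize \citep{shubik}, and a constant hazard of success keeps him just willing to continue, as in the war of attrition \citep{ms}. \citet{es} use such a hazard to lead an agent on and extract effort. Acceptance probabilities that just offset a cost appear in \citet{prs} and \citet{lt}. What is new here, to our knowledge, is the use of leading on to screen, the proof that nothing screens better, and the resulting threshold. The proofs also use the envelope argument of \citet{myerson} and a feasibility constraint of the kind studied by \citet{border}.

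Finally, \citet{bdl} find sequential mechanisms optimal when agents can acquire evidence of their quality. \citet{cd} design tests for a probation in which a bad type can imitate a nonstrategic good type. In our setting there is no evidence, every type is strategic, and every type can produce every record of performance.

\section{Model}

A principal (she) must hire one of $N\ge2$ candidates (he). Candidate $i$ privately knows his ability $\theta_i\in[\lo,\hi]$ and his value $v_i\in[0,1]$ for the job. Ability has distribution $F$, which may have atoms and whose support contains $\lo<\hi$. Values have density $g$. All draws are independent. Without cash, a private factor that scales a candidate's net costs plays the same role as $1/v_i$.

Creative effort $a$ and mechanistic effort $b$ cost $c(a+b)$ and produce mean performance
\[
\mu=\nu(a,\theta)+\xi(b;\gamma),
\]
where $\gamma$ is AI capability. We suppress $\gamma$ when it is fixed.

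\begin{assumption}[Technology]\label{a:tech}
The functions $\nu,\xi,c$ vanish at zero effort. The function $\nu$ is nondecreasing and concave in $a$, and $\nu_a$ is finite, continuous and strictly increasing in $\theta$. The function $\xi$ is continuous, increasing, strictly concave, unbounded and differentiable for $b>0$, with $\xi'(\infty)=0$. The cost $c$ is strictly increasing, convex and differentiable, with $c'(\infty)=\infty$.
\end{assumption}

We maintain Assumption~\ref{a:tech} throughout.

\paragraph{Timeline.} The principal commits to a \emph{$T$-round evaluation}. This is any game with finitely many stages and perfect recall that has the following features.
\begin{enumerate}
\item Each candidate is called to submit work at most $T$ times. Effort accumulates, and at his $t$th call he chooses any $\mu_t\ge\mu_{t-1}$, where $\mu_0=0$. In particular, he can always stop improving.
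\item The principal observes $\mu_t$ but not effort. Messages, feedback, randomization and the order of calls are unrestricted.
\item She hires one candidate and may pay each candidate a cash prize in $[0,R]$.
\end{enumerate}
The \emph{stake} is $S=1+R$. We write $T=\infty$ when she may choose any finite number of rounds. A principal who observes $\mu_t$ can simulate a noisy score, so a QYX contest whose winner is hired is a one-round evaluation.

\paragraph{Payoffs.} As in QYX, a candidate is risk neutral and earns a baseline gain equal to the final performance of his work. He may keep working after the evaluation ends. Let $C(\mu,\theta)$ be the least effort cost of performance $\mu$. Relative to working alone, the \emph{net cost} of having to reach $\mu$ is
\begin{equation}\label{e:K}
K(\mu,\theta)=\min_{\mu'\ge\mu}\,[C(\mu',\theta)-\mu']-\min_{\mu'\ge0}\,[C(\mu',\theta)-\mu'].
\end{equation}
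His payoff is $vy+r-K(\mu_T,\theta)$, where $y$ indicates that he is hired, $r$ is his cash prize and $\mu_T$ is his last submission. Write $K_0=K(\cdot,\lo)$.

Type $\theta$ starts to create once mechanistic effort reaches $b(\theta)=\sup\{b:\xi'(b)\ge\nu_a(0,\theta)\}$, with $\sup\emptyset=0$. Define
\[
m(\theta)=\xi(b(\theta)),\qquad D(\theta)=K_0(m(\theta)),\qquad D=D(\hi).
\]
The function $D(\theta)$ is nonincreasing and may be infinite at $\lo$. We call $D$ the \emph{cost of exhausting AI}.

\begin{lemma}\label{l:cost}
The net cost has the following properties.
\begin{enumerate}
\item $K$ is continuous. In $\mu$ it is convex, nondecreasing and unbounded, with $K(0,\theta)=0$, and its increments are nonincreasing in $\theta$. Reaching $\mu$ in several steps costs no more than reaching it in one.
\item $K(\mu,\theta)=K_0(\mu)$ for $\mu\le m(\theta)$. Hence $K(\mu,\theta)\ge\min\{K_0(\mu),D(\theta)\}$ for all $\mu$.
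\item If $\theta_0<\hi$ and $K(\mu,\theta_0)>D$, then $K(\mu,\hi)<K(\mu,\theta_0)$.
\end{enumerate}
\end{lemma}

\paragraph{Solution concept.} We use Bayesian Nash equilibrium, allowing mixed and asymmetric strategies. Let $P$ be the distribution of the hire's ability. Its \emph{blind share} is
\[
\lambda(P)=\max\{\lambda: P\ge\lambda F\text{ as measures}\}.
\]
Thus the hire is distributed as if, with probability $\lambda(P)$, he had been drawn at random. Complete pooling is the case $\lambda(P)=1$.

\paragraph{Examples.}
\begin{example}[Power Technologies]\label{x:power}
Let $\xi=\gamma b^\beta$ and $c(\ell)=\ell^k/k$ with $0<\beta<1<k$, and let $\nu$ be arbitrary. As $\gamma\to\infty$, we have $D\sim k^{-1}\bigl(\beta\gamma/\nu_a(0,\hi)\bigr)^{k/(1-\beta)}$.
\end{example}

\begin{example}[Linear Creation]\label{x:lin}
Let $\mu=\theta a+\gamma\sqrt b$, $c(\ell)=\ell^2/2$ and $\lo=0$, as in one of the examples of QYX. We take $\gamma^2>4\hi^3$, so that nobody creates when working alone.
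\end{example}

Appendix~\ref{s:A} proves Lemma~\ref{l:cost} and our claims about these examples.

\section{The Optimal Evaluation}

\subsection{The Ladder}

\begin{definition}[Ladder]
Fix a benchmark ability $\theta_0$ and a finite $T$. Candidates $1,\dots,N-1$ are called in turn, and each may submit up to $T$ times. His $t$th submission succeeds with probability
\[
\min\Bigl\{1,\ \frac{K(\mu_t,\theta_0)-K(\mu_{t-1},\theta_0)}{S}\Bigr\}.
\]
The first success ends the evaluation, and that candidate receives the job and the cash $R$. If nobody succeeds, candidate $N$ is hired.
\end{definition}

A candidate who is called faces a single-person problem, which has a solution by continuity and compactness. The rule depends on neither $F$ nor the shape of $g$.

In the rest of this section $R=0$ and the benchmark is $\lo$. By Lemma~\ref{l:cost} we can write $K(\mu,\theta)=h_\theta(K_0(\mu))$, where $h_\theta$ is nondecreasing and $1$-Lipschitz, and $h_\theta(s)=s$ for $s\le D(\theta)$. Its slope is the ratio of type $\theta$'s marginal net cost to that of the weakest type.

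\begin{assumption}[Growing Advantage]\label{a:conc}
Each $h_\theta$ is concave.
\end{assumption}

In words, ability matters relatively more for harder work. This holds in Example~\ref{x:lin}.

Measure progress by $s=K_0(\mu)$. On the ladder, a step of size $z\le1$ succeeds with probability $z$. For a candidate with cost $h$ who stands at $s$ with $n$ submissions left, the least expected cost of being hired for sure is $\omega_n(s;h)$, where
\begin{equation}\label{e:omega}
\begin{aligned}
\omega_1(s;h)&=h(s+1)-h(s),\\
\omega_{n+1}(s;h)&=\min_{0\le z\le1}\bigl\{h(s+z)-h(s)+(1-z)\,\omega_n(s+z;h)\bigr\}.
\end{aligned}
\end{equation}
For the weakest type this cost is $1$. The \emph{discount} earned by ability $\theta$, and its mean, are
\[
\delta_T(\theta)=1-\omega_T(0;h_\theta),\qquad \bar\delta_T=\int\delta_T\,dF .
\]
Under Assumption~\ref{a:conc}, $\delta_T(\theta)$ increases with $T$ to
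\begin{equation}\label{e:laplace}
\delta_\infty(\theta)=\int_0^\infty e^{-s}\,[\,s-h_\theta(s)\,]\,ds
\end{equation}
(Lemma~\ref{l:omega} in Appendix~\ref{s:B}). The limit is the saving that ability brings when one must work until one clears a secret, exponentially distributed hurdle.

\subsection{Optimality}

The next lemma is the key step. Think of $s_t$ as the progress of some strategy, $Y$ as its reward, and $W$ as what a weak candidate can earn by copying that strategy and quitting at the right moment.

\begin{lemma}[The Cost of Separation]\label{l:key}
Let $h$ be continuous, concave and nondecreasing, with $h(0)=0$. Let $0=s_0\le s_1\le\dots\le s_T$ be adapted to a filtration $(\cF_t)_{t=1}^T$, and let $Y$ be a random variable in $[0,1]$. Put
\[
W=\sup_\tau\ \E\bigl[\,Y\,\mathbf 1\{\tau=T+1\}-s_{\tau-1}\bigr],
\]
where $\tau$ ranges over stopping times with values in $\{1,\dots,T+1\}$. Then
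\[
\E\,h(s_T)\ \ge\ \omega_T(0;h)\,(\E Y-W).
\]
\end{lemma}

The proof is in Appendix~\ref{s:B}. The lemma says that hiring probability in excess of the weak type's rent can never be sold more cheaply than on the ladder.

\begin{proposition}[Exact Optimum]\label{p:exact}
Suppose that Assumption~\ref{a:conc} holds, $R=0$, and values are uniform on $[0,1]$. Let $\lambda^*=(1-\bar\delta_T)^{N-1}$.
\begin{enumerate}
\item \textbf{Bound:} For $T\le\infty$, every equilibrium of every $T$-round evaluation has $\lambda(P)\ge\lambda^*$.
\item \textbf{Attainment:} For $T<\infty$, every equilibrium of the ladder has $\lambda(P)=\lambda^*$. A candidate who is called is hired for sure if $v>1-\delta_T(\theta)$ and is not hired if $v<1-\delta_T(\theta)$. If $\bar\delta_T>0$, then
\[
P=\lambda^*F+(1-\lambda^*)F^\delta,\qquad dF^\delta=(\delta_T/\bar\delta_T)\,dF .
\]
For $T=\infty$, ladders with more and more rounds approach the bound.
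\end{enumerate}
\end{proposition}

Appendix~\ref{s:C} proves the remaining results of this section. The idea here is that a candidate with $v<1-\delta_T(\theta)$ cannot afford to separate from the weakest type with the highest value. Whenever all $N$ candidates are of this kind, one of them must still be hired, and that creates a rent which every ability can collect.

\begin{corollary}[Quality of the Hire]\label{c:quality}
Maintain the hypotheses of Proposition~\ref{p:exact}, with $T<\infty$.
\begin{enumerate}
\item The least attainable probability of hiring type $\lo$ is $F(\{\lo\})\lambda^*$. With two ability levels, the ladder maximizes the expected ability of the hire.
\item Let $\varphi$ be continuous and nondecreasing, and let $\bar\delta_T>0$. No evaluation raises $\int\varphi\,dP$ above its value under the ladder by more than $\varphi(\hi)-\int\varphi\,dF^\delta$. In Example~\ref{x:lin}, this gap tends to zero as $\gamma\to\infty$, uniformly in $N$ and $T$.
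\end{enumerate}
\end{corollary}

The proof of Proposition~\ref{p:exact} uses the technology only through $h_\theta$, so a stylized calculation conveys the magnitudes. Let $D=3$. Suppose one candidate in ten is an expert, whose marginal cost beyond that point is half that of the others. Let $N=1745$, the average field in the Kaggle data of QYX. Every evaluation with at most three rounds hires an expert with probability $10\%$. With many rounds, $\bar\delta_\infty=e^{-3}/20$, and the ladder hires an expert with probability close to $98.8\%$.

Uniformity matters little when AI is strong.

\begin{proposition}[Nonuniform Values]\label{p:nonuniform}
Suppose that Assumption~\ref{a:conc} holds, $R=0$, $T<\infty$, and $g$ is positive and Lipschitz on $[0,1]$. Let $L=\|g'\|_\infty/\min g$ and $p=\Pr[v>1-\delta_T(\theta)]$. The ladder has blind share $(1-p)^{N-1}$. Every equilibrium of every $T$-round evaluation has blind share at least $(1-p)^N-3Le^{-D}$.
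\end{proposition}

Up to an exponentially small error, no redesign is worth more than one extra applicant on the ladder.

\subsection{Implications for Performance Manipulation}

QYX call extra mechanistic effort without extra creative effort \emph{performance manipulation}, and find it among low types. Under the optimal evaluation it has a different role.

\begin{corollary}[The Price of Screening]\label{c:waste}
Maintain the hypotheses of Proposition~\ref{p:exact}. In every equilibrium of every evaluation, the candidates' total expected net cost is at least $(1-e^{-D})(1-\lambda(P))$. On the ladder it is at most $1-\lambda(P)$, and a candidate who climbs exerts creative effort with probability at most $e^{1-D}$.
\end{corollary}

When AI is strong, screening therefore burns nearly the whole value of the job. On the ladder the weakest type works as he would alone. It is the able who manipulate, and they are almost always hired before they create anything. They reveal their ability by accepting a trial that might have required it.

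\section{The Pooling Threshold}

\subsection{The Reach of an Evaluation}

We now drop Assumption~\ref{a:conc} and allow cash.

\begin{assumption}[Regular Values]\label{a:values}
The density $g$, extended by zero to $\mathbb R$, has finite total variation $\|g\|$. For some $g_0>0$ and $v_0\in[0,1)$, we have $g\ge g_0$ on $[v_0,1]$.
\end{assumption}

The support of values may be arbitrarily narrow. Define the \emph{reach}
\[
\rho(N,T)=S\,T\,(1-N^{-1/T}),\qquad \rho(N,\infty)=S\log N .
\]

\begin{proposition}[Reach]\label{p:reach}
Let Assumption~\ref{a:values} hold, let $0<\varepsilon<1$, and write $\rho=\rho(N,T)$.
\begin{enumerate}
\item \textbf{Collapse:} If $D\ge(1+\varepsilon)\rho$, then every equilibrium of every $T$-round evaluation satisfies
\[
\Bigl|\frac{dP}{dF}-1\Bigr|\le S\,\|g\|\,N^{-\varepsilon}\qquad F\text{-almost everywhere}.
\]
If $D\ge ST$, then $P=F$ in every such equilibrium.
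\item \textbf{Screening:} Let $\theta_0<\theta_1$. Suppose that some $\mu$ satisfies $K(\mu,\theta_0)\le(1-\varepsilon)\rho$ and $K(\mu,\theta_0)-K(\mu,\theta_1)\ge\eta>0$. Then there is a ladder with benchmark $\theta_0$ and at most $T$ rounds whose equilibria all satisfy
\[
P([\lo,\theta_0])\le\exp\Bigl(-\frac{g_0(1-v_0)\,F([\theta_1,\hi])\,\eta}{4S}\,N^{\varepsilon}\Bigr).
\]
\end{enumerate}
\end{proposition}

The proofs for this section are in Appendix~\ref{s:D}. Intuitively, any step that a weak candidate would take must be paid for by a chance of ending the evaluation. The rent from ability is therefore at most $S(1-D/ST)_+^T$. Only candidates whose values lie within this rent of one another can be sorted by it. The reach is the value of $D$ at which $(1-D/ST)^T$ equals $1/N$, the order of the gap between the highest values in the pool.

Along a sequence of environments, say that \emph{screening collapses} if $P\to F$ in total variation, uniformly over evaluations and equilibria. Say that \emph{screening is complete} if some sequence of ladders hires an ability that converges in probability to $\hi$, whichever equilibria are played.

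\begin{corollary}[Sharp Thresholds]\label{c:sharp}
Let Assumption~\ref{a:values} hold, and fix $F$ and $g$.
\begin{enumerate}
\item Fix the technology, $R$ and $T\le\infty$, and let $N\to\infty$. Screening is complete if $D<ST$. If $D\ge ST$, then $P=F$ for every $N$.
\item In Example~\ref{x:power}, let $\gamma\to\infty$ and $N\to\infty$, with $T$ varying arbitrarily and $\log S=o(\log N)$. Screening is complete if $\limsup D/\rho(N,T)<1$, and it collapses if $\liminf D/\rho(N,T)>1$.
\end{enumerate}
\end{corollary}

\subsection{Private Access to AI}

So far all candidates use the same AI. If access differs privately, a weak candidate with better tools can imitate a strong one with worse tools. This too has an exact price.

\begin{proposition}[Private Access]\label{p:access}
In Example~\ref{x:power}, let $R=0$ and let values be uniform on $[0,1]$. Suppose candidate $i$ has AI capability $\alpha_i\gamma$, where $\alpha_i$ is private, uniform on $[1/2,1]$ and independent of all other draws. Let $D$ be computed at capability $\gamma$. Then part 2 of Corollary~\ref{c:sharp} holds with $\rho(\sqrt N,T)$ in place of $\rho(N,T)$.
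\end{proposition}

The ladder must now find a candidate who is close to the top in both value and access, and no mechanism avoids the resulting loss. With unlimited rounds, unequal access halves the reach.

\subsection{Noisy Scores}

In QYX the principal sees only a score drawn from a distribution $H_\mu$ on $\mathbb R_+$. This distribution has a density and mean $\mu$, and it increases with $\mu$ in the sense of first-order stochastic dominance. Our impossibility results already cover this case. The ladder extends to it if a submission can be scored repeatedly, for instance on fresh test data.

\begin{proposition}[Rescoring]\label{p:noise}
Suppose the principal sees only scores but can draw any finite number of independent scores for each submission. For every ladder and every $\varepsilon>0$, there is an evaluation with the same number of rounds that has an equilibrium, and in all of whose equilibria $P$ is within $\varepsilon$ of its value under the ladder in total variation.
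\end{proposition}

\subsection{Implications for Contest Design}

The reach lies between $(1-1/e)S\min\{T,\log N\}$ and $S\min\{T,\log N\}$. While $T$ is small relative to $\log N$, each additional round adds about as much reach as the whole stake provides in a one-round contest. Once $T$ is well above $\log N$, further rounds add little.

This puts the remedies proposed by QYX in perspective. In a one-round contest with $D\ge S$, no allocation of prizes below the cap has any screening value. Raising the top prize increases the reach in proportion to $S$, and redesigning the task helps by lowering $D$. Adding rounds is a third remedy, which needs neither money nor a new task.

\section{Conclusion}

The pooling threshold of a one-round contest is the first in a family of thresholds. Under the conditions of Corollary~\ref{c:sharp}, screening lasts until the cost of exhausting AI passes $ST(1-N^{-1/T})$. Under those of Proposition~\ref{p:exact}, a ladder minimizes blind hiring among all mechanisms.

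These results rely on commitment, risk neutrality and the absence of discounting. The ladder must also be calibrated to the benchmark cost and the highest value, with a precision comparable to the small rent that it offers. We have not determined the exact optimum for expected ability with more than two ability levels. That problem, and design when the cost curve must be learned, remain open.

\appendix

\section{Net Costs}\label{s:A}

\begin{proof}[Proof of Lemma~\ref{l:cost}]
Let $M(\ell,\theta)$ be the largest performance obtainable from total effort $\ell$. By concavity, it is obtained by always adding effort where the marginal product is higher. Both efforts are nondecreasing along this path, so a single path reaches every performance level at least cost.

The marginal product $M_\ell(\cdot,\theta)$ is the decreasing rearrangement of the two schedules $\nu_a(\cdot,\theta)$ and $\xi'$. It is therefore nonincreasing in $\ell$, and it weakly rises when either schedule rises. The inverse $\ell(\mu,\theta)$ of $M$ is continuous and nonincreasing in $\theta$. Hence
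\[
C_\mu(\mu,\theta)=\frac{c'(\ell(\mu,\theta))}{M_\ell(\ell(\mu,\theta),\theta)}
\]
is nondecreasing and unbounded in $\mu$, and nonincreasing in $\theta$. By \eqref{e:K} and convexity,
\[
K(\mu,\theta)=\int_0^\mu\bigl(C_\mu(\mu',\theta)-1\bigr)_+\,d\mu' .
\]
The function $K$ is continuous because $C$ is continuous and the minimizers in \eqref{e:K} are locally bounded. This proves part 1. Part 2 holds because types $\theta$ and $\lo$ use only mechanistic effort up to $m(\theta)$.

For part 3, let $\ell>b(\hi)$, so that type $\hi$ chooses $a>0$. If type $\theta_0$ had the same $M_\ell$ at $\ell$, strict concavity of $\xi$ would give the two types the same $b$, and hence the same $a>0$. Then $\nu_a(a,\theta_0)=\nu_a(a,\hi)$, a contradiction. So $C_\mu(\cdot,\hi)<C_\mu(\cdot,\theta_0)$ above $m(\hi)$. If $K(\mu,\theta_0)>D$, then $\mu>m(\hi)$ and $C_\mu(\cdot,\theta_0)>1$ just below $\mu$. The integral formula gives the strict inequality.
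\end{proof}

\begin{proof}[Assumption~\ref{a:conc} holds in Example~\ref{x:lin}]
Let $\theta>0$. Here $m(\theta)=\gamma^2/(2\theta)$, and $h_\theta'=1$ up to $D(\theta)$. Above $m(\theta)$ the slope is $n(\mu)/d(\mu)$, where
\[
n(\mu)=\frac{\mu}{\theta^2}-\frac{\gamma^2}{4\theta^3}-1,\qquad d(\mu)=\frac{2\mu^3}{\gamma^4}-1 .
\]
At $m(\theta)$ we have $n=d>0$ and $n'=1/\theta^2<3/(2\theta^2)=d'$. So $n'd-nd'$ is negative there, and its derivative $-nd''$ is negative. Thus $n/d$ decreases from $1$.
\end{proof}

\begin{lemma}\label{l:power}
In Example~\ref{x:power}, the stated asymptotic formula for $D$ holds. Moreover, for every $\theta_0<\hi$ and $\varepsilon>0$ there are $\theta_1\in(\theta_0,\hi)$ and $\eta>0$ such that, for all large $\gamma$, some $\mu\ge m(\hi)$ satisfies
\[
K(\mu,\theta_0)\le C(\mu,\theta_0)\le(1+\varepsilon)D,\qquad K(\mu,\theta_0)-K(\mu,\theta_1)\ge\eta .
\]
\end{lemma}

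\begin{proof}
Put $\kappa=\nu_a(0,\hi)$, $\bar b=b(\hi)=(\beta\gamma/\kappa)^{1/(1-\beta)}$ and $m=m(\hi)=\kappa\bar b/\beta$. For large $\gamma$ we have $c'(\bar b)>\kappa$. Then $C_\mu>1$ above $m$, and all types earn the same payoff $B\in[0,m]$ from working alone. So $K=C-\mu+B$ for $\mu\ge m$. In particular, $D=c(\bar b)-m+B\sim c(\bar b)$.

Choose $\zeta>0$ with $(1+2\zeta)^k<1+\varepsilon$. Let $\ell=(1+2\zeta)\bar b$ and $\mu=M(\ell,\theta_0)$. Then $K(\mu,\theta_0)\le C(\mu,\theta_0)=c(\ell)\le(1+\varepsilon)D$ for large $\gamma$.

Let $\kappa'=\xi'((1+\zeta)\bar b)=\kappa(1+\zeta)^{\beta-1}<\kappa$. Choose $\theta_1\in(\theta_0,\hi)$ and $a_1>0$ with $\nu_a(a_1,\theta_1)>\kappa'$. For large $\gamma$, $a_1\le\zeta\bar b$. Let $a_0$ be type $\theta_0$'s creative effort at $\ell$. If type $\theta_1$ spends $\max\{a_0,a_1\}$ of the same total effort on creation, he exceeds $\mu$ by at least
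\[
\nu(a_0,\theta_1)-\nu(a_0,\theta_0)+(a_1-a_0)_+\bigl(\nu_a(a_1,\theta_1)-\kappa'\bigr).
\]
Treating $a_0\ge a_1/2$ and $a_0<a_1/2$ separately, this is at least some $\eta>0$ that does not depend on $\gamma$. Thus $C(\mu,\theta_0)\ge C(\mu+\eta,\theta_1)\ge C(\mu,\theta_1)+\eta$.
\end{proof}

\section{The Cost of Separation}\label{s:B}

Taking $z=0$ in \eqref{e:omega} shows that $\omega_{n+1}\le\omega_n$. Each $\omega_n$ is nonnegative and continuous.

\begin{proof}[Proof of Lemma~\ref{l:key}]
Let $z_t=s_t-s_{t-1}$. Define $W_{T+1}=Y$ and
\[
W_t=\bigl(\E[W_{t+1}\mid\cF_t]-z_t\bigr)_+ .
\]
Let $\tau$ be the first $t\le T$ with $W_t=0$, and let $\tau=T+1$ if there is none. Before $\tau$ we have $z_t<1$ and $W_t=\E[W_{t+1}\mid\cF_t]-z_t$. So $\tau$ earns $\E W_1$, and $W\ge\E W_1$.

Put $p_t=\E[Y\mid\cF_t]-W_t$ and $p_{T+1}=0$. Backward induction gives $0\le p_t\le1$, and the definition of $W_t$ gives
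\begin{equation}\label{e:p}
\E[p_{t+1}\mid\cF_t]\ge p_t-z_t .
\end{equation}
We show by backward induction that
\begin{equation}\label{e:ind}
\E[h(s_T)\mid\cF_t]-h(s_{t-1})\ \ge\ p_t\,\omega_{T-t+1}(s_{t-1}).
\end{equation}
Write $z=z_t$ and $\Delta h=h(s_t)-h(s_{t-1})$. If $t=T$, then $p_T\le\min\{z,1\}$ by \eqref{e:p}, while concavity gives $\Delta h\ge\min\{z,1\}\,\omega_1(s_{T-1})$. If $t<T$ and $z\ge1$, the left side of \eqref{e:ind} is at least $\Delta h\ge\omega_1(s_{t-1})$, which suffices.

If $t<T$ and $z<1$, let $\omega'=\omega_{T-t}(s_t)$. Concavity gives $\Delta h\ge z\,\omega_1(s_t)\ge z\omega'$. By the induction hypothesis and \eqref{e:p}, the left side of \eqref{e:ind} is at least
\begin{align*}
\Delta h+\omega'(p_t-z)&=(\Delta h-z\omega')+p_t\omega'\\
&\ge p_t\bigl[\Delta h+(1-z)\omega'\bigr]\ \ge\ p_t\,\omega_{T-t+1}(s_{t-1}).
\end{align*}
The first inequality uses $p_t\le1$, and the second uses \eqref{e:omega}. Taking expectations in \eqref{e:ind} at $t=1$ completes the proof.
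\end{proof}

Write $q_T(d)=(1-d/T)_+^T$ and $q_\infty(d)=e^{-d}$, so that $q_T\le q_\infty$.

\begin{lemma}\label{l:omega}
If $h(s)=\min\{s,d\}$, then $\omega_T(0;h)=1-q_T(d)$. Consequently $\delta_T(\theta)\le q_T(D(\theta))$. Under Assumption~\ref{a:conc}, $\delta_T$ increases to \eqref{e:laplace}.
\end{lemma}

\begin{proof}
We claim that $1-\omega_n(s)=q_n(d')$, where $d'=(d-s)_+$. This is immediate for $n=1$. In the recursion, a step $z\le d'$ gives the value $(1-z)q_n(d'-z)$ for one minus the cost. By the inequality of arithmetic and geometric means, its maximum is $q_{n+1}(d')$. A step $z>d'$ gives $1-d'\le q_{n+1}(d')$. This proves the claim.

The number $\omega_T(0;h)$ is the minimum, over plans that surely succeed, of the expectation of $h$ at the final level. It is therefore monotone in $h$, and $h_\theta(s)\ge\min\{s,D(\theta)\}$ gives the second statement.

Now let $h=h_\theta$ be concave, and put $\omega_\infty(s)=\int_0^\infty e^{-u}h'(s+u)\,du$. The uniform distribution on $[0,1]$ is stochastically smaller than the unit exponential, so $\omega_1\ge\omega_\infty$. Also,
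\begin{multline*}
h(s+z)-h(s)+(1-z)\omega_\infty(s+z)-\omega_\infty(s)\\
=\int_0^z(1-e^{-u})\bigl[h'(s+u)-\omega_\infty(s+z)\bigr]du\ \ge\ 0 .
\end{multline*}
By induction, $\omega_n\ge\omega_\infty$ for all $n$. Conversely, $n^2$ steps of size $1/n$ followed by one of size $1$ cost at most
\[
\int_0^n(1-1/n)^{\lfloor nu\rfloor}h'(u)\,du+(1-1/n)^{n^2}.
\]
This tends to $\omega_\infty(0)$ by dominated convergence. Integration by parts gives \eqref{e:laplace}.
\end{proof}

\paragraph{Application to evaluations.} Fix an evaluation and an equilibrium. Because types are independent, the distribution of play induced by a strategy of candidate $i$ does not depend on his type. Let $U_i(v,\theta)$ be the supremum of his payoff over strategies, defined for all $v\ge0$. It is nonnegative, nondecreasing in $\theta$, and convex and $1$-Lipschitz in $v$. If $R=0$, then $U_i(0,\theta)=0$.

The hiring probability under an optimal strategy is a subgradient of $U_i(\cdot,\theta)$. It thus equals $x_i=\partial U_i/\partial v$ almost everywhere, and
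\begin{equation}\label{e:density}
\frac{dP}{dF}(\theta)=X(\theta):=\sum_i\int_0^1x_i(v,\theta)g(v)\,dv .
\end{equation}

Take any strategy of $i$. Let $\cF_t$ be his information at his $t$th call, including the submission that the strategy prescribes there. If there is no $t$th call, set $\mu_t=\mu_{t-1}$ and let $\cF_t$ be his final information. For $w>0$ with $w\ge v+R$, put
\[
s_t=K_0(\mu_t)/w,\qquad Y=(vy+r)/w .
\]
Type $(v,\lo)$ can follow the strategy and stop improving from call $\tau$ on. Rewards are nonnegative, so $wW\le U_i(v,\lo)$.

Under Assumption~\ref{a:conc} with $R=0$, Lemma~\ref{l:key} with $v=w=1$ and $h=h_\theta$ gives
\begin{equation}\label{e:A}
\E K(\mu_T,\theta)\ge(1-\delta_T(\theta))\,\bigl(\E y-U_i(1,\lo)\bigr).
\end{equation}
For any technology, take $h(s)=\min\{s,D/w\}$ instead. Lemmas~\ref{l:cost} and~\ref{l:omega} give
\begin{equation}\label{e:B}
\E K(\mu_T,\theta)\ge(1-q_T(D/w))\,\bigl(\E[vy+r]-U_i(v,\lo)\bigr).
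\end{equation}
Hence the strategy earns type $(v,\theta)$ at most
\begin{equation}\label{e:rent}
U_i(v,\lo)+q_T(D/w)\,\E[vy+r].
\end{equation}
All three bounds also hold for $T=\infty$, since costs are nonnegative, $\delta_T\le\delta_\infty$ and $q_T\le q_\infty$.

\section{The Optimal Evaluation}\label{s:C}

Write $\omega(\theta)=1-\delta_T(\theta)$ and $u_i=U_i(1,\lo)$. Call a candidate \emph{keen} if $v>\omega(\theta)$. By \eqref{e:A},
\begin{equation}\label{e:notkeen}
U_i(\omega(\theta),\theta)\le\omega(\theta)\,u_i .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:exact}]
As $\theta\downarrow\lo$, we have $h_\theta(s)\to s$. So $\delta_T(\theta)\le\delta_\infty(\theta)\to0$ by \eqref{e:laplace} and dominated convergence. Since $\lo$ is in the support of $F$, it follows that $\bar\delta_T<1$.

\textbf{Part 1.} With uniform values, \eqref{e:density} gives $X(\theta)=\sum_iU_i(1,\theta)\ge\sum_iu_i$. Hence $\lambda(P)\ge\sum_iu_i$. The probability that $i$ is hired and is not keen equals
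\[
\int\!\!\int_0^{\omega(\theta)}x_i(v,\theta)\,dv\,dF(\theta)=\int U_i(\omega(\theta),\theta)\,dF(\theta)\le(1-\bar\delta_T)\,u_i ,
\]
by \eqref{e:notkeen}. With probability $(1-\bar\delta_T)^N$ nobody is keen, and somebody is hired all the same. So $(1-\bar\delta_T)\sum_iu_i\ge(1-\bar\delta_T)^N$, which proves the bound.

\textbf{Part 2.} Consider a candidate who is called to the ladder. Every submission costs type $(1,\lo)$ at least its success probability, so that type's value is zero. By \eqref{e:A}, a strategy that succeeds with probability $x$ earns type $(v,\theta)$ at most $(v-\omega(\theta))x$. The plan that solves \eqref{e:omega} earns $v-\omega(\theta)$, and doing nothing earns zero. Thus every optimal strategy has $x=1$ if $v>\omega(\theta)$ and $x=0$ if $v<\omega(\theta)$.

The hire is therefore the first keen candidate among $1,\dots,N-1$, or candidate $N$ if there is none. This gives the formula for $P$. The essential infimum of $\delta_T$ is zero, so $\lambda(P)=\lambda^*$. Finally, $\bar\delta_T\to\bar\delta_\infty$ by monotone convergence.
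\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:quality}]
Part 1 follows from Proposition~\ref{p:exact} and $\delta_T(\lo)=0$. For part 2, $P\ge\lambda^*F$ implies $\int\varphi\,dP\le\lambda^*\int\varphi\,dF+(1-\lambda^*)\varphi(\hi)$, which gives the bound.

It remains to show that $F^\delta$ concentrates at $\hi$ in Example~\ref{x:lin}. Fix $\theta'\in(0,\hi)$. The calculation in Lemma~\ref{l:power} gives $D(\theta')/D\to(\hi/\theta')^4>1$. Apply that lemma with $\theta_0=\lo$ and $\varepsilon$ so small that $s=K_0(\mu)$ satisfies $D(\theta')-s\to\infty$.

For $\theta\le\theta'$ we have $\delta_T(\theta)\le q_T(D(\theta'))$, which is zero unless $T>D(\theta')$. In that case consider $T$ equal steps ending at $\mu$. Type $(1,\lo)$ breaks even on this plan. A type $(1,\theta)$ with $\theta\ge\theta_1$ never pays more, and saves at least $\eta$ if he takes the last step. His value on the ladder is $\delta_T(\theta)$, so $\delta_T(\theta)\ge\eta\,q_T(s)$. Since $q_T(D(\theta'))/q_T(s)\le e^{-(D(\theta')-s)}$,
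\[
F^\delta([\lo,\theta'])\le\frac{e^{-(D(\theta')-s)}}{\eta\,F([\theta_1,\hi])}\to0
\]
uniformly in $N$ and $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:nonuniform}]
Behavior on the ladder does not depend on $g$, which gives the first claim. For the second, put $t=Le^{-D}$, $x=\sum_ix_i$ and $\Delta(v,\theta)=\sum_i[U_i(v,\theta)-U_i(v,\lo)]\ge0$. By \eqref{e:rent} with $w=v$, we have $\Delta\le e^{-D}x$ almost everywhere. Hence $\int_0^1|g'|\Delta\,dv\le tX(\theta)$. Integration by parts gives
\[
X(\theta)-X(\lo)=g(1)\Delta(1,\theta)-\int_0^1g'\Delta\,dv\ge-tX(\theta),
\]
so $\lambda(P)\ge X(\lo)/(1+t)$.

Write $\omega=\omega(\theta)$. By \eqref{e:notkeen}, $\Delta(\omega,\theta)\le\int_\omega^1x(v,\lo)\,dv$. Since $1-\omega\le e^{-D}$, we also have $g(\omega)\le(1+t)g(v)$ on $[\omega,1]$. Integrating by parts on $[0,\omega]$,
\begin{align*}
\int_0^\omega x(v,\theta)g(v)\,dv&\le\int_0^\omega x(v,\lo)g(v)\,dv+g(\omega)\Delta(\omega,\theta)+tX(\theta)\\
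&\le(1+t)X(\lo)+tX(\theta).
\end{align*}
The $F$-average of the left side is the probability that the hire is not keen, which is at least $(1-p)^N$. The $F$-average of $X$ is $1$. Therefore
\[
\lambda(P)\ge\frac{\bigl((1-p)^N-t\bigr)_+}{(1+t)^2}\ge(1-p)^N-3t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:waste}]
Costs are nonnegative and $\omega(\theta)\ge1-e^{-D}$. So by \eqref{e:A}, each type of $i$ bears an expected cost of at least $(1-e^{-D})(\E y-u_i)$. Average over types, sum over $i$, and use $\sum_iu_i\le\lambda(P)$.

On the ladder only a keen hire bears any cost, and its expectation is $\omega(\theta)\le1$. The last claim is trivial unless $D>1$. In that case each $h_\theta$ is strictly increasing, so optimal steps have size at most $1$. To create, a candidate must pass level $D$, and so must first fail at steps whose sizes sum to at least $D-1$. This has probability $\prod_t(1-z_t)\le e^{1-D}$.
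\end{proof}

\section{The Pooling Threshold}\label{s:D}

The function $d\mapsto-\log q_T(d/S)$ is convex and nondecreasing. It vanishes at $0$ and equals $\log N$ at $\rho=\rho(N,T)$. Hence
\begin{equation}\label{e:margin}
\begin{aligned}
d\ge(1+\varepsilon)\rho&\implies q_T(d/S)\le N^{-1-\varepsilon},\\
d\le(1-\varepsilon)\rho&\implies q_T(d/S)\ge N^{-1+\varepsilon}.
\end{aligned}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:reach}]
\textbf{Part 1.} Let $A=Sq_T(D/S)$ and $\Delta_i(v)=U_i(v,\theta)-U_i(v,\lo)$. By \eqref{e:rent} with $w=S$, we have $0\le\Delta_i\le A$ on $[0,1]$. The signed measure $dg$ has total mass zero, so
\[
\Bigl|\int_0^1\Delta_i'\,g\,dv\Bigr|=\Bigl|\int(\Delta_i-A/2)\,dg\Bigr|\le A\|g\|/2 .
\]
Thus $|X(\theta)-X(\lo)|\le NA\|g\|/2$ for all $\theta$. Since $X$ averages to $1$, we get $|X-1|\le NA\|g\|$. Now apply \eqref{e:margin}. If $D\ge ST$, then $A=0$.

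\textbf{Part 2.} First let $T<\infty$, and use the $T$-round ladder with benchmark $\theta_0$. For $\theta\le\theta_0$, every submission costs at least $S$ times its success probability. A strategy that succeeds with probability $x$ then earns at most $(v-1)x$. So these types never succeed when $v<1$.

Let $U(v,\theta)$ be the value of being called, and let $s=K(\mu,\theta_0)$. Consider $T$ steps that each cost type $\theta_0$ the amount $s/T\le S$ and end at $\mu$. Type $(1,\theta_0)$ breaks even. A type $(1,\theta)$ with $\theta\ge\theta_1$ never pays more, and saves at least $\eta$ if he takes the last step. By \eqref{e:margin},
\[
U(1,\theta)\ge\eta\,\bigl(1-s/(ST)\bigr)^{T-1}\ge\eta N^{\varepsilon-1}.
\]
If $T=\infty$, a ladder with sufficiently many rounds gives at least half of this bound.

The function $U(\cdot,\theta)$ extends to a convex function on $[-R,1]$ that vanishes at $-R$. So ability $\theta$ succeeds with probability at least
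\[
g_0\,[U(1,\theta)-U(v_0,\theta)]\ge g_0(1-v_0)\,U(1,\theta)/S .
\]
Each called candidate therefore succeeds with probability at least
\[
p=g_0(1-v_0)F([\theta_1,\hi])\,\eta N^{\varepsilon-1}/(2S).
\]
An ability of at most $\theta_0$ is hired only if all $N-1$ of them fail, which has probability at most $e^{-Np/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:sharp}]
The negative claims follow from part 1 of Proposition~\ref{p:reach}. For the positive claims, a diagonal argument shows that it suffices to make $P([\lo,\theta_0])\to0$ for each fixed $\theta_0<\hi$.

In part 1, choose $\mu$ with $D<K(\mu,\theta_0)<ST$. By part 3 of Lemma~\ref{l:cost} and continuity, some $\theta_1\in(\theta_0,\hi)$ has a strict cost advantage at $\mu$. Since $\rho\to ST$, part 2 of Proposition~\ref{p:reach} applies with a fixed $\varepsilon$ for all large $N$.

In part 2, choose $\varepsilon$ such that $(1+\varepsilon)D\le(1-\varepsilon)\rho$ eventually, and take $\theta_1,\eta,\mu$ from Lemma~\ref{l:power}. The bound in Proposition~\ref{p:reach} tends to zero because $N^\varepsilon/S\to\infty$.
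\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:access}]
Write $\rho'=\rho(\sqrt N,T)$, and let $D_\alpha$ be the cost of exhausting AI at capability $\alpha\gamma$. By Lemma~\ref{l:power}, $D_\alpha/D\to\alpha^{k/(1-\beta)}$ uniformly on $[1/2,1]$.

\textbf{Screening.} Fix $\theta_0<\hi$. Choose $\varepsilon$ such that $(1+\varepsilon)D\le(1-\varepsilon)\rho'$ eventually, and take $\theta_1,\eta,\mu$ from Lemma~\ref{l:power}. Calibrate the ladder to ability $\theta_0$ and access $\alpha=1$. Lower access raises the increments of $K$, as the proof of Lemma~\ref{l:cost} shows. So abilities up to $\theta_0$ almost surely do not succeed.

As in the proof of Proposition~\ref{p:reach}, the equal-step plan earns at least $A=\eta N^{-(1-\varepsilon)/2}/2$ for a candidate with $v=1$, $\theta\ge\theta_1$ and $\alpha=1$. His gross effort cost on it never exceeds $(1+\varepsilon)D$. With access $\alpha$ he can reproduce the same performance by multiplying mechanistic effort by $\alpha^{-1/\beta}$. This multiplies the gross cost by at most $\alpha^{-k/\beta}$, and his payoff from working alone does not rise. So the plan earns at least $A-\Lambda(1-\alpha)$, where $\Lambda$ is a constant multiple of $D$, and $D=O(\log N)$.

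Those with $1-\alpha\le A/(2\Lambda)$ thus have value at least $A/2$ at $v=1$. This value equals their success probability averaged over $v$. Each called candidate therefore succeeds with probability at least a constant times $A^2/\Lambda$, which is of order at least $N^{\varepsilon-1}/\log N$. Hence $P([\lo,\theta_0])\to0$.

\textbf{Collapse.} Let $K^0(\mu,\alpha)$ and $U_i^0(v,\alpha)$ be the net cost and value of a fictitious candidate who has access $\alpha$ and cannot create. Every real ability with access $\alpha$ has a net cost between $\min\{K^0,D_\alpha\}$ and $K^0$. So \eqref{e:B} and \eqref{e:rent} hold with this candidate in place of $\lo$ and $D_\alpha$ in place of $D$. Put
\[
u(\alpha)=\sum_iU_i^0(1,\alpha),\qquad X(\theta,\alpha)=\sum_iU_i(1,\theta,\alpha)\ge u(\alpha).
\]
Then $dP/dF=2\int_{1/2}^1X\,d\alpha$. It suffices to show that $\int_{1/2}^1(X-u)\,d\alpha\to0$, uniformly in $\theta$ and over evaluations and equilibria.

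For $w\ge1$, multiplying access by $w$ divides the fictitious candidate's gross marginal cost by $w^{k/\beta}\ge w$. Hence $K^0(\mu,w\alpha)\le K^0(\mu,\alpha)/w$. It follows that $u$ is nondecreasing and that $U_i^0(w,\alpha)\le wU_i^0(1,w\alpha)$. Since $2\int_{1/2}^1u\,d\alpha\le1$, we also have $u(\alpha)\le1/(2(1-\alpha))$.

Suppose that $w\alpha_2<1$ and
\begin{equation}\label{e:w}
w\,\bigl(1-q_T(D_\alpha/w)\bigr)\ge1\qquad\text{for all }\alpha\in[\alpha_1,\alpha_2].
\end{equation}
On this interval, \eqref{e:B} with $v=w$ gives $U_i(1,\theta,\alpha)\le U_i^0(w,\alpha)$. So $X(\theta,\alpha)\le w\,u(w\alpha)$, and a change of variables yields
\begin{equation}\label{e:tele}
\int_{\alpha_1}^{\alpha_2}(X-u)\,d\alpha\le\int_{\alpha_2}^{w\alpha_2}u\,d\alpha\le\frac{w-1}{2(1-w\alpha_2)} .
\end{equation}

Choose $\varepsilon>0$ and $\alpha_0\in(1/2,1)$ such that eventually $D_\alpha\ge(1+2\varepsilon)\rho'$ for all $\alpha\ge\alpha_0$. We split $[1/2,1]$ into three intervals, and use $(1+2q)(1-q)\ge1$ for $0\le q\le1/2$.
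\begin{itemize}
\item On $[1/2,\alpha_0]$, take $w=1+2\sup_\alpha e^{-D_\alpha/2}$. Then $w\to1$ and \eqref{e:w} eventually holds, so \eqref{e:tele} tends to zero.
\item On $[\alpha_0,1-N^{-1/2}]$, take $w=1+2N^{-(1+\varepsilon)/2}$. Eventually $D_\alpha/w\ge(1+\varepsilon)\rho'$, so \eqref{e:margin} with $\sqrt N$ in place of $N$ gives \eqref{e:w}. The bound \eqref{e:tele} is $O(N^{-\varepsilon/2})$.
\item On $[1-N^{-1/2},1]$, \eqref{e:rent} gives $X-u\le Nq_T(D_\alpha)\le N^{(1-\varepsilon)/2}$. The integral is at most $N^{-\varepsilon/2}$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:noise}]
Modify the ladder as follows. With each submission the candidate announces a level $m_t\ge m_{t-1}$, where $m_0=0$ and $K(m_t,\theta_0)-K(m_{t-1},\theta_0)\le S$. Larger steps bring no gain on the original ladder, and announcements are now bounded by some $\bar\mu$. The principal draws $n$ scores and does not disclose them. If their average is below $m_t-\zeta$, the candidate is dismissed. Otherwise the lottery is run on the announced levels.

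Under the monotone coupling, scores from $H_\mu$ and $H_{\mu'}$ have mean absolute difference $|\mu-\mu'|$. The law of large numbers on a finite grid therefore gives, for fixed $\zeta>0$,
\[
\pi_n:=\sup_{\mu\le\bar\mu}\Pr\bigl[\,|\text{average}-\mu|>\zeta\,\bigr]\to0 .
\]
Scores are atomless, so the same coupling makes passing probabilities continuous. A pure strategy is a finite sequence $(m_t,\mu_t)$, and $K$ is unbounded, so optimal strategies exist.

Let $U$ and $\tilde U$ be the values of being called to the original and the modified ladder. Truthful announcements give $\tilde U\ge U-ST\pi_n$. Conversely, take any sequence $(m_t,\mu_t)$, and let $\tau$ be the first round, if any, with $\mu_\tau<m_\tau-2\zeta$. That round is passed with probability at most $\pi_n$. On the original ladder, a candidate can submit $m_t$ in rounds $t<\tau$, simulate the score tests, and stop after a simulated dismissal or on reaching $\tau$. This shows that $U\ge\tilde U-S\pi_n-2\zeta\Lambda$, where $\Lambda$ is a Lipschitz constant for all types' net costs on $[0,\bar\mu]$.

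Let $\zeta\to0$, with $n$ large enough that $\pi_n\to0$. Then $\tilde U\to U$. Both are convex in $v$, so optimal success probabilities, which are subgradients, converge for almost every type. By dominated convergence they converge in $L^1$. Since candidates are called one at a time, $P$ converges in total variation.
\end{proof}

\end{document}
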